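# A $(3-\sqrt3+\varepsilon)$-Approximation Algorithm for Minimum-Cost 2-Edge-Connectivity Augmentation of Trees with Radius 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tree Augmentation we seek a cheapest set of given links whose addition makes a given tree 2-edge-connected. The problem is NP-hard already for trees of radius 2. For arbitrary costs, the best published ratio for this case is the one for general trees, 1.49. We give a deterministic $(3-\sqrt3+\varepsilon)$-approximation algorithm for trees of radius at most 2, where $3-\sqrt3<1.268$. The analysis replaces the usual partition of an optimal solution by a decomposition of many copies of it. We obtain no improvement for trees of larger radius.

## 1 Introduction

We study the following problem.

**Tree Augmentation**
*Instance:* A tree $T$ on a set $V$ of $n$ nodes, and a set $E$ of links on $V$ with nonnegative rational costs $c(e)$.
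*Objective:* Find a cheapest $F\subseteq E$ for which $T\cup F$ is 2-edge-connected.

A link $uv$ *covers* the edges of the $uv$-path $T_{uv}$ in $T$. The feasible solutions, called *covers*, are the link-sets that cover every edge of $T$. Equivalently, we must cover a laminar set-family by edges. Radius at most 2 corresponds to families with no chain of three sets.

For radius 1 this is Minimum-Cost Edge-Cover, which is solvable in polynomial time. Frederickson and JáJá [6] proved NP-hardness for radius 2 and gave a 2-approximation for all trees. Cohen and Nutov [3] obtained ratio $1+\ln 2$ for constant radius, by partitioning an optimal solution into small parts that serve as local replacements. Traub and Zenklusen removed the restriction on the radius [12] and then reached $1.5+\varepsilon$ by local search [13]. Parekh, Ravi and Zlatin [11], building on Fiorini et al. [5], obtained $3/2$ for two-level instances. Cohen-Addad, Drygala, Klein and Svensson [4] recently achieved 1.49 for all trees.

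Better ratios are known for unit costs. Cecchetto, Traub and Zenklusen obtained 1.393 in general [1], and 1.29 when all links join leaves [2]. A preprint of Kortsarz [8] states ratio $4/3$. Earlier, Maduel and Nutov [10] obtained $4/3$ for unit-cost leaf-to-leaf links and radius 2.

We prove the following for arbitrary costs and arbitrary links.

**Theorem.** *For every fixed $\varepsilon>0$,* Tree Augmentation *on trees of radius at most 2 admits a deterministic polynomial time $(3-\sqrt3+\varepsilon)$-approximation algorithm.*

The main question in this area is the ratio for general trees, and the Theorem falls short of it: it treats only the first NP-hard case.

The algorithm is a local search in the spirit of [13], where a link that is needed on both sides of its highest node is charged $3/2$ times its cost. We charge only about $3-\sqrt3$ times its cost. To justify this, we must show that a single replacement often makes both sides of a link redundant. Gupta, Lee and Li [7] used a similar effect to improve on $H_k$ for weighted $k$-Set-Cover.

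The new ingredient is the decomposition. We split an optimal solution at random inside each subtree of the root, and then glue together parts that may come from *different* random outcomes. The glued objects are multisets. Their level sets, as in the Lovász extension [9], are valid replacements.

## 2 Proof of the Theorem

### 2.1 A local replacement algorithm

Root $T$ at a center $s$. The children of $s$ are *hubs*, and the children of hubs are *tips*. The *star* of a hub $h$ consists of its *top edge* $sh$ and the edges from $h$ to its tips.

**Definition 1.** *Let $uv$ be a link and $z$ the least common ancestor of $u,v$. The* arms *of $uv$ are those of the paths $T_{uz},T_{vz}$ that contain an edge. A link with one arm is an* up-link. *A link with two arms is a* twin link *if $z$ is a hub, and a* cross-link *if $z=s$. An arm is a* top arm *if it contains a top edge, and a* cross-arm *if it belongs to a cross-link.*

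Every arm lies in one star and contains at most one tip. The two arms of a cross-link are top arms of different stars. For an arm $\alpha$, we write $c(\alpha)$ for the cost of its link.

A *shadow* of $uv$ is a link whose path is a subpath of $T_{uv}$. A shadow can always be replaced by the original link, so we make the standard assumption below (cf. [3]).

**Assumption 1.** *Every shadow of a link $e\in E$ is in $E$ and costs at most $c(e)$.*

In particular, every arm is available as an up-link. A cover is *shadow-minimal* if none of its links can be deleted or replaced by a proper shadow. In such a cover, the first and last edges of the path of a link are covered by no other link. This gives the following.

**Fact 1.** *In a shadow-minimal cover, every tip lies in exactly one arm. If a star has two or more top arms, then each of them is a cross-arm that contains a tip.*

Fix a rational number $a$ with $3-\sqrt3\le a\le 4/3$ and an integer $L>5$. Put
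$$b=2-a,\qquad p=\frac{a-1}{b},\qquad q=20L\cdot 60^L,\qquad \delta=\frac1{nL}.$$
The lower bound on $a$ gives $2(a-1)\ge(2-a)^2$. Hence
$$\frac13\le\frac b2\le p\le\frac12\qquad\text{and}\qquad a-1\le p. \tag{1}$$
The *weight* of a link $e$ is $w(e)=c(e)$ if $e$ is an up-link, and $w(e)=a\cdot c(e)$ otherwise. The algorithm is as follows.

> **Initialization:** Let $F$ be any shadow-minimal cover.
> **While** there is a cover $F'$ with $|F\triangle F'|\le 5q$ and $w(F')<(1-\delta)w(F)$ **do:**
> &emsp;Delete and shorten links of $F'$ until it is shadow-minimal, and set $F\leftarrow F'$.
> **EndWhile**
> **Return** $F$.

Passing to a shadow does not increase the weight. Thus every iteration reduces $w(F)$ by a factor of at least $1-\delta$, and the number of iterations is polynomial in the input size. One iteration examines $n^{O(q)}$ candidates. The Theorem now follows from the next lemma, by taking $a$ close to $3-\sqrt3$ and $L$ large.

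**Lemma 1.** *The returned cover satisfies $(1-5/L)\,c(F)\le(a+2/L)\,\mathsf{opt}$.*

### 2.2 Replacements defined by multisets

Let $F$ be the returned cover and $F^*$ a shadow-minimal optimal cover. We regard the links and arms of $F$ as distinct from those of $F^*$, even if their paths coincide.

In every star we will choose one top arm of $F$, called the *owner*, and one top arm of $F^*$, called the *carrier*. This subsection holds for any such choice.

**Definition 2.** *For an arm $\alpha$ of $F$, the set $C(\alpha)$ consists of*

- *the arm of $F^*$ at the tip of $\alpha$, if $\alpha$ has a tip, and*
- *the carrier of its star, if $\alpha$ is an owner.*

*A set $X$ of arms of $F^*$* releases *$\alpha$ if $C(\alpha)\subseteq X$.*

By Fact 1, an arm of $F$ without a tip is an owner, so $C(\alpha)\ne\emptyset$. Every arm of $F^*$ belongs to at most two sets $C(\alpha)$, so $X$ releases at most $2|X|$ arms.

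The *gain* of $X$ from a link $f\in F$ is $w(f)$ if $X$ releases all arms of $f$. It is $(a-1)c(f)$ if $X$ releases exactly one of two arms, and 0 otherwise. The *payment* of $X$ for a link $e\in F^*$ is $0$, $c(e)$, or $a\cdot c(e)$, according to whether $X$ contains zero, one, or two arms of $e$. Let $G(X)$ be the total gain minus the total payment.

**Lemma 2.** *If $|X|\le q$, then $G(X)\le\delta\, w(F)$.*

*Proof.* Modify $F$ as follows.

- Delete each link all of whose arms are released.
- Replace each link with exactly one of two arms released by its other arm.
- Add each link of $F^*$ that has two arms in $X$, and add the remaining arms of $X$ as up-links.

The resulting set $F'$ is a cover. Indeed, at a tip, either the arm of $F$ is kept or the arm of $F^*$ is added. At a top edge, either the owner is kept or the carrier is added.

By Assumption 1, $w(F')\le w(F)-G(X)$. At most $2|X|$ links leave $F$ and at most $3|X|$ enter it, so $|F\triangle F'|\le5q$. The statement follows from the stopping rule. □

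We now extend $G$ to multisets. Let $x$ be a nonnegative integer vector indexed by the arms of $F^*$, and let $m_x(C)=\min_{y\in C}x(y)$. For an arm $\alpha$ of $F$, let $\kappa(\alpha)=c(\alpha)$ if its link is an up-link, and $\kappa(\alpha)=(a-1)c(\alpha)$ otherwise. Define
$$
\begin{aligned}
G(x)={}&\sum_{\alpha}\kappa(\alpha)\,m_x(C(\alpha))+b\sum_{f=\{\alpha,\alpha'\}}c(f)\,m_x\big(C(\alpha)\cup C(\alpha')\big)\\
&-\sum_y c(y)\,x(y)+b\sum_{e=\{y,y'\}}c(e)\,m_x(\{y,y'\}).
\end{aligned}\tag{2}
$$
The first line sums over the arms and the two-armed links of $F$, and the second over those of $F^*$. Since $2(a-1)+b=a$ and $2-b=a$, this agrees with $G(X)$ when $x$ is the incidence vector of $X$.

Every term of (2) is the sum of its values on the level sets $X_t=\{y:x(y)\ge t\}$, $t=1,2,\dots$. Hence $G(x)=\sum_{t\ge1}G(X_t)$, and Lemma 2 gives the following.

**Corollary 1.** *If the support of $x$ has at most $q$ arms, then $G(x)\le\delta\, w(F)\cdot\max_y x(y)$.*

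### 2.3 Proof of Lemma 1

**Definition 3.** *A* block *is a nonempty set of arms of $F^*$ that lie in one star. A block may have one* exit, *which is either a cross-arm of $F^*$ that it contains or a cross-arm of $F$ that it releases.*

**Lemma 3 (The Decomposition Lemma).** *In every star one can fix an owner and a carrier, and define a random family of pairwise disjoint blocks, with rational probabilities, so that the following holds for the arms and links in that star.*

1. *Every block has at most 20 arms.*
2. *Every cross-arm of $F^*$ always lies in a block,and is its exit with probability $1/2$.*
3. *Every cross-arm of $F$ is the exit of a block with probability $b/2$.*
4. *Every cross-arm of $F$ is always released by some block, with at most one exception. An exceptional arm $\alpha$ is released with probability $b$, and the star then has another cross-arm $\beta$ of $F$ with $c(\beta)\ge c(\alpha)$.*
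5. *Summed over the blocks, the expected gain from each up-link or twin link $f\in F$ is at least $c(f)$. The expected payment for each up-link or twin link $e\in F^*$ is at most $a\cdot c(e)$.*

We prove Lemma 3 in the next subsection. Here we deduce Lemma 1 from it.

Let $N$ be a common denominator of all the probabilities. For every star, list $N$ outcomes with frequencies equal to their probabilities. The nodes of an auxiliary digraph $J$ are the blocks of all the listed outcomes, taken with multiplicity. Since $F^*$ has at most $2n$ arms, $J$ has at most $2nN$ nodes. The arcs of $J$ are labeled by cross-links, as follows.

- Let $e\in F^*$ be a cross-link with arms $y,y'$. There are $N/2$ nodes with exit $y$, and $N/2$ nodes that contain $y'$ but do not have it as their exit. Match the former to the latter by arcs labeled $e$. Do the same with $y$ and $y'$ interchanged.
- Let $f\in F$ be a cross-link with arms $\alpha,\alpha'$. There are $bN/2$ nodes with exit $\alpha$. By properties 3 and 4, at least $bN/2$ nodes release $\alpha'$ but do not have it as their exit. Match the former into the latter by arcs labeled $f$. Do the same with $\alpha$ and $\alpha'$ interchanged.

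The arcs with a given label are node-disjoint. There are $N$ of them for a cross-link of $F^*$, and $bN$ for a cross-link of $F$. Every node has out-degree at most 1. Its in-degree is at most 60, since it contains at most 20 arms and releases at most 40.

The next statement is the usual shifting argument (cf. [12]).

**Lemma 4.** *There is a random set of arcs of $J$, containing each arc with probability at most $2/L$, whose removal leaves weak components with at most $L\cdot60^L$ nodes.*

*Proof.* Each weak component of $J$ is an in-tree, or a directed cycle with in-trees attached. From each cycle of length at least $L$, remove one uniformly random arc. Now every component has a root, which is a node or a cycle of length less than $L$.

Choose $j\in\{0,\dots,L-1\}$ uniformly. Remove every non-cycle arc whose tail is at a distance congruent to $j$ modulo $L$ from the root. Each remaining component spans at most $L$ consecutive distances and has fewer than $L$ nodes at the smallest of them. The size bound follows from the bound on the in-degrees. □

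For a remaining component $K$, let $x_K$ be the sum of the incidence vectors of its blocks. Let $c(K)$ be the total cost of the labels of its remaining arcs, counted with multiplicity.

**Lemma 5.** $\displaystyle\sum_{X\in K}G(X)+b\cdot c(K)\le\delta\, w(F)\,|K|$.

*Proof.* The support of $x_K$ has at most $q$ arms, and its entries are at most $|K|$. By Corollary 1, it suffices to show that the left-hand side is at most $G(x_K)$.

In (2), the terms with a negative coefficient are linear, and $m_x(C)$ is superadditive in $x$. So the value of every term at $x_K$ is at least the sum of its values on the blocks of $K$.

Now consider the term of a cross-link in the second or fourth sum of (2). It vanishes on every single block, because a block lies in one star. The two endnodes of an arc labeled by this link together contain all the arms in that term, and these arcs are node-disjoint. Hence the minimum in that term, evaluated at $x_K$, is at least the number of such arcs in $K$. This contributes the additional $b\cdot c(K)$. □

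Sum Lemma 5 over the components, take expectations in Lemma 4, and divide by $N$. Writing $F_\times$ and $F^*_\times$ for the sets of cross-links, we get
$$
\frac1N\sum_{X\in J}G(X)+\Big(1-\frac2L\Big)\Big(b\,c(F^*_\times)+b^2c(F_\times)\Big)\le2n\delta\, w(F)\le\frac3L\,c(F). \tag{3}
$$

For a cross-arm $\alpha$ of $F$, let $d(\alpha)$ be the probability that it is released. Properties 2 and 5 give
$$
\frac1N\sum_{X\in J}G(X)\ge c(F\setminus F_\times)+(a-1)\sum_\alpha d(\alpha)c(\alpha)-a\,c(F^*\setminus F^*_\times)-2c(F^*_\times), \tag{4}
$$
where $\alpha$ ranges over the cross-arms of $F$.

Put $t=a-1$, so that $b=1-t$. The number $t\,d(\alpha)+b^2/2$ equals $(1+t^2)/2$ when $d(\alpha)=1$, and $(1-t^2)/2$ when $d(\alpha)=b$. By property 4, the arms of the second kind can be matched to distinct arms of the first kind of no smaller cost. Therefore
$$
(a-1)\sum_\alpha d(\alpha)c(\alpha)+b^2c(F_\times)=\sum_\alpha\Big(t\,d(\alpha)+\frac{b^2}2\Big)c(\alpha)\ge\frac12\sum_\alpha c(\alpha)=c(F_\times). \tag{5}
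$$
Substituting (4) and (5) into (3), and using $2-b=a$ and $b\le1$, we obtain
$$c(F)-a\cdot\mathsf{opt}-\frac2L\big(\mathsf{opt}+c(F)\big)\le\frac3L\,c(F).$$
This proves Lemma 1.

### 2.4 Proof of the Decomposition Lemma

Fix a star. Consider the multigraph on its tips formed by the twin links of $F$ and of $F^*$. By Fact 1, its components are paths and cycles that alternate between $F$ and $F^*$. We call them *segments*, and regard an isolated tip as a path.

**Definition 4.** *The* ends *of a path segment are the two arms at its tips that do not belong to twin links.*

Every top arm that contains a tip is an end. The following is immediate from alternation.

**Fact 2.** *A segment whose ends are both in $F^*$ contains a twin link of $F$. A segment whose ends are both in $F$ either contains a twin link of $F$ or consists of a single twin link of $F^*$.*

We first cut the segments at random. Number the twin links of $F$ along a segment by $1,2,\dots$, and choose $\theta\in[0,1)$ uniformly. Cut link $i$ if the interval $(\theta+(i-1)p,\ \theta+ip]$ contains an integer. Each link is cut with probability $p$.

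By (1), at least one of any three consecutively numbered links is cut. Allowing for the wrap-around in a cycle, every remaining component has at most four twin links of $F$, and hence at most ten tips. The arms of $F^*$ at the tips of one such component form a *piece*. An arm of $F^*$ without a tip forms a piece by itself.

For an arm $y$ with a tip, let $B(y)$ be the piece at that tip. For an arm without a tip, let $B(y)=\{y\}$ if it is in $F^*$, and $B(y)=\emptyset$ if it is in $F$. If a path segment contains a twin link of $F$, then its two ends have different pieces whenever its first such link is cut. This event has probability $p$.

Unless stated otherwise below, the pieces are the blocks, and exits are assigned by the following *default rule*. Each cross-arm $y$ is the exit of $B(y)$ on an event of the required probability, $1/2$ or $b/2$. For the two ends of one segment we use disjoint events, which is possible because both probabilities are at most $1/2$.

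We use additional randomness to choose events of prescribed rational probability. The owner and the carrier will not depend on any random choice.

**Case 1: Some segment has a top arm of $F$ and a top arm of $F^*$ as its ends.** Make them the owner and the carrier, and unite their pieces into one block. The owner is always released, and the default rule gives every block at most one exit.

Assume from now on that Case 1 does not hold. Choose any top arm $\tau$ of $F^*$ as the carrier.

**Lemma 6.** *The exits in the segment of $\tau$ (or of the piece $\{\tau\}$, if $\tau$ has no tip) can be assigned with the required probabilities, so that $B(\tau)$ has no exit on an event $A$ of probability $p$.*

*Proof.* The other end of the segment, if there is one, is not a cross-arm of $F$, since Case 1 does not hold. If it is not a cross-arm of $F^*$ either, or does not exist, then the default rule leaves $B(\tau)$ without an exit with probability at least $1/2\ge p$.

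Otherwise the other end is a cross-arm $\tau'$ of $F^*$, and $\tau$ is a cross-arm by Fact 1. By Fact 2, the segment contains a twin link of $F$. Let $A$ be the event that the first such link is cut. Make $\tau'$ an exit on an event of probability $1/2$ that contains $A$, and make $\tau$ an exit on the complement of that event. On $A$ we have $B(\tau)\ne B(\tau')$, so $B(\tau)$ has no exit. □

Assign these exits as in Lemma 6. Let $\alpha$ be any top arm of $F$. It is not in the segment of $\tau$, and the other end of its own segment, if there is one, is not a top arm of $F^*$. Call $\alpha$ *critical* if its segment is a single twin link of $F^*$ with two cross-arms of $F$ as its ends.

**Case 2: $\alpha$ is not critical.** Make $\alpha$ the owner. Suppose that the other end of its segment is a cross-arm $\beta$ of $F$. Then $\alpha$ is a cross-arm by Fact 1, so by Fact 2 the segment contains a twin link of $F$. Make $\beta$ an exit on an event of probability $b/2\le p$ on which the first such link is cut.

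Whether or not such a $\beta$ exists, $B(\alpha)$ has so far received no exit in any outcome. Unite $B(\alpha)$ with $B(\tau)$. The united block always releases $\alpha$, has at most one exit, and has none on $A$. If $\alpha$ is a cross-arm, make it the exit on a sub-event of $A$ of probability $b/2$.

**Case 3: $\alpha$ is critical.** Let $e\in F^*$ be the twin link and let $\beta$ be the other end. Interchanging the names if necessary, assume that $c(\alpha)\le c(\beta)$. Make $\alpha$ the owner. Let $y_\alpha,y_\beta$ be the arms of $e$ at the tips of $\alpha,\beta$.

Choose events $Z\subseteq Y$ with
$$\Pr[Z]=a-1,\qquad \Pr[Y]=p,\qquad Z\cap A=\emptyset.$$
This is possible by (1). Dissolve the piece $\{y_\alpha,y_\beta\}$ as follows.

- Outside $Y$, add both $y_\alpha$ and $y_\beta$ to $B(\tau)$.
- On $Y\setminus Z$, add $y_\alpha$ to $B(\tau)$, and let $\{y_\beta\}$ be a block.
- On $Z$, discard $y_\alpha$, and let $\{y_\beta\}$ be a block.

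The arm $\beta$ is always released, because it is not the owner. The arm $\alpha$ is released exactly outside $Z$, hence with probability $2-a=b$. It is the exceptional arm of property 4.

Make $\beta$ the exit of $\{y_\beta\}$ on a sub-event of $Y$ of probability $b/2$. Make $\alpha$ the exit of the block containing $\tau$ on a sub-event of $A$ of probability $b/2$. On that event, this block releases $\alpha$ and has no other exit.

The expected payment for $e$, divided by $c(e)$, is
$$a(1-p)+2\big(p-(a-1)\big)+(a-1)=a+bp-(a-1)=a.$$

In all three cases, properties 2–4 hold by construction. Every block is contained in the union of two pieces, which gives property 1.

It remains to check property 5. Apart from the link $e$ of Case 3, every up-link or twin link of $F^*$ lies entirely in one block, so the payment for it is at most $a$ times its cost. Every arm of an up-link or twin link of $F$ is always released. Thus an up-link $f$ yields gain $c(f)$. Both arms of a twin link $f$ are released by the same block whenever $f$ is not cut, so its expected gain is at least
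$$\big(2(a-1)+b(1-p)\big)\,c(f)=(a-1+b)\,c(f)=c(f).$$
This proves Lemma 3, and with it the Theorem. □
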